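\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pf}{\noindent\emph{Proof.} }

\begin{document}
\begin{frontmatter}

\title{Sharp moderate and large deviations for isotonic quantiles and means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a monotonicity constraint, sample quantiles and means are replaced by
their max-min versions, which converge at rate $n^{1/3}$ to Chernoff's law.
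We prove the analogues, for these estimators, of the theorems of Cram\'er and
of Bahadur and Rao. The first gives the tail probability at $t$ with relative
error $O((1+t)n^{-1/3})$, for all $t$ up to a constant times $n^{1/3}$. It
shows that Chernoff's tail is accurate for $t=o(n^{1/12})$, and in general no
further. The same range is obtained for the Grenander estimator. The second
shows that a deviation of fixed size has probability
$(C+o(1))\,n^{-1/3}\exp\{-nI-an^{1/3}J\}$, where $-a$ is the largest zero of
the Airy function and $I$, $J$, $C$ are explicit.
\end{abstract}

\begin{keyword}
isotonic quantiles \sep Chernoff's distribution \sep Cram\'er moderate
deviations \sep sharp large deviations \sep Airy function
\MSC primary 60F10; secondary 62G20, 62G30, 60G50
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $Y_0,\dots,Y_n$ be independent observations taken at the design points
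$0,1/n,\dots,1$. Suppose that the $p$-th quantile, or the mean, of the
observation at $s$ is an increasing function $q(s)$. Denote by $T_{ij}$ the
smallest sample $p$-th quantile, or the sample mean, of $Y_i,\dots,Y_j$. The
isotonic estimator of $q$ at $x=k/n$ is
$$\hat q_n(x)=\max_{i\le k}\ \min_{j\ge k}\ T_{ij}.$$
It minimizes the check loss, or the squared loss, over nondecreasing
functions; see Casady and Cryer \cite{CC76} and M\"osching and D\"umbgen
\cite{MD20}.

For one i.i.d.\ sample with distribution function $F$, the tails of the sample
quantile $x_{n,p}$ are well understood. Xu and Miao \cite{XM11} proved moderate
and large deviation principles. Fan \cite{F23} refined them by applying the
theorems of Cram\'er \cite{C38} and of Bahadur and Rao \cite{BR60} to the
variables $\mathbf 1(Y_i\le y)$. These variables are lattice, so the lattice
form of \cite{BR60} is the one that applies. For $0<F(y)<p$ it gives
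\begin{equation}\label{one}
\PP(x_{n,p}\le y)\sim\frac{e^{-\theta(\lceil np\rceil-np)}}{1-e^{-\theta}}\,
\frac{e^{-n\Lambda}}{\sqrt{2\pi np(1-p)}},
\end{equation}
where, with $F=F(y)$,
\begin{equation}\label{tl}
\theta=\ln\frac{p(1-F)}{F(1-p)},\qquad
\Lambda=p\ln\frac pF+(1-p)\ln\frac{1-p}{1-F}.
\end{equation}
The first factor in (\ref{one}) should replace the factor $1/\theta$ in
\cite[Theorem 2.2]{F23}.

The isotonic estimator is not asymptotically normal. Instead,
$n^{1/3}(\hat q_n(x)-q(x))$ converges in law to a multiple of Chernoff's
variable
$$Z=\mathop{\rm argmin}_{t\in\mathbf R}\,\{W(t)+t^2\},$$
where $W$ is a two-sided Brownian motion. See Brunk \cite{B70} for means,
Wright \cite{W84} for quantiles, and Prakasa Rao \cite{PR69} for the Grenander
estimator of a monotone density. Groeneboom \cite[Corollary 3.4]{G89} proved
that the continuous density of $Z$ satisfies
\begin{equation}\label{gro}
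f_Z(t)\sim\frac{2^{5/3}\,t}{\Ai'(-a)}\exp\Big\{-\frac23t^3-2^{1/3}at\Big\},
\qquad t\to\infty,
\end{equation}
where $-a=-2.338\ldots$ is the largest zero of the Airy function $\Ai$. Han
and Kato \cite{HK22} obtained a Berry-Esseen bound of order $n^{-1/3}$, up to
logarithms, for the isotonic mean. Gao, Xiong and Zhao \cite{GXZ18} obtained
self-normalized moderate deviations for Grenander-type estimators and for the
current status model.

We ask what becomes of Cram\'er's expansion, and of (\ref{one}), when the
limit is Chernoff's law. As far as we know, neither question has been answered
for an estimator of this kind. We answer both, and the two answers join into
one formula that is asymptotically exact from the central zone to deviations
of fixed size.

The difficulty is that $\{\hat q_n(x)\le y\}$ is not an event about one sum. It
says that a random walk with slowly varying drift attains its minimum far from
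the point where the drift changes sign. This forces the walk to run along a
barrier, and a term of order $n^{1/3}$ appears in the exponent. Such terms are
known for Brownian motion (Groeneboom \cite{G89}, Ferrari and Spohn
\cite{FS05}) and, on the logarithmic scale, for random walks (Mallein
\cite{M15}, Ott and Velenik \cite{OV25}). We need the probability itself,
uniformly across scales. We use Groeneboom's description of the Brownian
problem, and Siegmund's idea \cite{S79} of correcting a diffusion
approximation by a mean overshoot. The uniform error control comes from one
Lyapunov inequality, (\ref{lyap}) below.

Section \ref{sec2} contains the results and some comments on them. All proofs
are in Section \ref{sec3}.

\section{Main results}\label{sec2}

We consider two models. In each, a level $y$ defines scores $\eta_i$.
\begin{enumerate}
\item[(Q)] \emph{Quantiles.} $Y_i$ has distribution function $F(i/n,\cdot)$,
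and $F(s,q(s))=p\in(0,1)$. On $[0,1]\times[q(0),q(1)]$ the function $F$ is
$C^2$, with $0<F<1$ and $\partial_sF<0<\partial_yF$. Put
$\eta_i=p-\mathbf 1(Y_i\le y)$.
\item[(M)] \emph{Means.} $Y_i=q(i/n)+\varepsilon_i$, where $q$ is $C^2$ and
$q'>0$. The errors are i.i.d., centered and nondegenerate, and
$\EE e^{\lambda|\varepsilon_1|}<\infty$ for some $\lambda>0$. Put
$\eta_i=Y_i-y$.
\end{enumerate}
Let $\mu_s$ be the law of the score $\eta$ at the point $s$, and let
$K(s,\theta)=\ln\int e^{\theta u}\mu_s(du)$. Define $s_0$ by $q(s_0)=y$, and
define $\theta(s)$ and $\Lambda(s)$ by
$$\partial_\theta K(s,-\theta(s))=0,\qquad \Lambda(s)=-K(s,-\theta(s)).$$
Let $\nu_s$ be the law of $-\eta$ under the tilted measure
$e^{\Lambda(s)-\theta(s)\eta}d\mu_s$. It is centered. Denote its second and
third moments by $\sigma^2(s)$ and $\kappa(s)$. In model (Q), $\theta(s)$ and
$\Lambda(s)$ are given by (\ref{tl}) with $F=F(s,y)$, and $\nu_s$ is the
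centered Bernoulli$(p)$ law. Finally, put
$$\rho=\Big(\frac{\sigma^2}{2\theta'}\Big)^{1/3},\qquad
g=\theta'\rho=\frac{\sigma^2}{2\rho^2},\qquad
I=\Big|\int_{s_0}^x\Lambda(s)ds\Big|,\qquad J=\Big|\int_{s_0}^xg(s)ds\Big|.$$

Our first result is the analogue of Cram\'er's theorem.

\begin{theorem}\label{th1}
Assume (Q) or (M), and let $\epsilon>0$. There is $c>0$ such that, uniformly
over design points $x\in[\epsilon,1-\epsilon]$ and levels
$q(x)-c\le y\le q(x)$,
\begin{equation}\label{main}
\PP\big(\hat q_n(x)\le y\big)=\PP(Z\ge t)\exp\Big\{\frac23t^3-nI\Big\}
\Big[1+O\Big(\frac{1+t}{n^{1/3}}\Big)\Big],
\end{equation}
where $t=(n/2)^{1/3}J$. The same formula holds for $\PP(\hat q_n(x)>y)$ when
$q(x)\le y\le q(x)+c$.
\end{theorem}

\begin{remark}
We make two comments on Theorem \ref{th1}.
\begin{enumerate}
\item The exponent $\frac23t^3-nI$ plays the role of Cram\'er's series. The
error $(1+t)n^{-1/3}$ corresponds to the error $(1+t)n^{-1/2}$ for sums; see
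Petrov \cite[Chapter VIII]{P75}.
\item The proofs of (\ref{main}) and of Theorem \ref{th2} use only conditions
(A) and (B) of Section \ref{sec3}. They therefore also cover the isotonic mean
of Bernoulli or Poisson responses, and in particular current status data with
equally spaced inspection times.
\end{enumerate}
\end{remark}

For the usual standardization, put
$$R_n=\frac{n^{1/3}(\hat q_n(x)-q(x))}{(4\varsigma^2q'(x))^{1/3}},$$
where $\varsigma^2=p(1-p)/\partial_yF(x,q(x))^2$ in model (Q) and
$\varsigma^2=\EE\varepsilon_1^2$ in model (M).

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{th1}, there is $c>0$ such that
\begin{equation}\label{cr}
\ln\frac{\PP(\pm R_n\ge t)}{\PP(Z\ge t)}=O\Big(\frac{1+t^4}{n^{1/3}}\Big)
\end{equation}
uniformly for $0\le t\le cn^{1/3}$. In particular, the ratio tends to $1$
uniformly for $0\le t=o(n^{1/12})$. In general it does not tend to $1$ at
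$t=n^{1/12}$.
\end{corollary}

Since $\ln\PP(Z\ge t)\sim-\frac23t^3$, (\ref{cr}) gives the logarithmic tail
asymptotics in the whole range $1\ll t\ll n^{1/3}$. It also gives
$\sup_t|\PP(R_n\le t)-\PP(Z\le t)|=O(n^{-1/3})$, which for model (M) is the
bound of \cite{HK22} without the logarithms.

The range $o(n^{1/12})$ carries over to density estimation. We do not expect
the error term in the next statement to be optimal for small $t$.

\begin{corollary}\label{cor2}
Let $f$ be a positive $C^2$ density on $[0,1]$ with $f'<0$, and let
$x\in(0,1)$. Let $\hat f_n$ be the Grenander estimator based on $n$ i.i.d.\
observations from $f$, and put
$R_n=n^{1/3}(\hat f_n(x)-f(x))/|4f(x)f'(x)|^{1/3}$. There is $c>0$ such that,
uniformly for $0\le t\le cn^{1/3}$,
$$\ln\frac{\PP(\pm R_n\ge t)}{\PP(Z\ge t)}=O(\epsilon^2+\epsilon^{1/2}),
\qquad\text{where }\ \epsilon=\frac{1+t^2}{n^{1/6}}.$$
\end{corollary}

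We turn to deviations of fixed size. Let $D=(-\infty,0)$. Consider a random
walk $(X_j)$ that starts from $w\ge0$ and has steps of law $\nu_s$. Denote its
mean undershoot by
$$U_s(w)=\EE(-X_\tau),\qquad \tau=\min\{j\ge1:X_j\in D\}.$$
By the renewal theorem for ladder heights \cite[Chapters XI and XII]{Fe71},
$U_s(w)$ has a limit $U_s(\infty)$ as $w\to\infty$. If $\nu_s$ is arithmetic,
the limit is taken along its lattice. For i.i.d.\ $\eta_j'$ with law $\mu_x$,
put
$$\Pi(x)=\PP\big(-(\eta_1'+\dots+\eta_j')\in D\ \text{ for all }j\ge1\big).$$

\begin{theorem}\label{th2}
Assume (Q) or (M). Fix $x_*\in(0,1)$ and $y\in(q(0),q(x_*))$. In model (M),
assume also that the errors have a density, and that $-\theta(x_*)$ exists and
is interior to the set where $K(x_*,\cdot)$ is finite. If $x=k/n\to x_*$, then
\begin{equation}\label{br}
\PP\big(\hat q_n(x)\le y\big)=\frac{C(x_*)}{n^{1/3}}
\exp\big\{-nI-a\,n^{1/3}J\big\}\,[1+o(1)],
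\end{equation}
where $I$ and $J$ are evaluated at $x=k/n$, and
$$C(x)=\frac{U_x(0)\,\Pi(x)}{2\Ai'(-a)\sinh(\Lambda(x)/2)}\,
\frac{\rho(s_0)^{1/2}}{\rho(x)^{3/2}}
\exp\bigg\{\int_{s_0}^x\Big(U_s(\infty)+\frac{\kappa(s)}{6\sigma^2(s)}\Big)
\theta'(s)\,ds\bigg\}.$$
For $y\in(q(x_*),q(1))$, the same formula holds for $\PP(\hat q_n(x)>y)$. The
constant is then computed at $1-x_*$, for the reflected scores $-\eta_{n-i}$
and with $D=(-\infty,0]$.
\end{theorem}

Thus the rate $I$ is the integral of the one-sample rate in (\ref{one}). The
term $an^{1/3}J$ has no one-sample counterpart. For the isotonic median, with
$F=F(x,y)<1/2$, we have $J=\frac12\int_{s_0}^x\theta'(s)^{2/3}ds$ and
$$C(x)=\frac{(1-2F)\sqrt{(1-F)/F}}{2\Ai'(-a)\sinh(\Lambda(x)/2)}\,
\frac{\theta'(x)^{1/2}}{\theta'(s_0)^{1/6}}.$$
For $N(0,\sigma^2)$ errors in model (M), we have $\kappa=0$,
$U_s(0)=\sigma/\sqrt2$ and $U_s(\infty)=-\sigma\zeta(1/2)/\sqrt{2\pi}$, where
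$\zeta$ is Riemann's zeta function; see \cite{S79}.

The two theorems fit together. Put $H(x)=\frac12\Ai'(-a)J\,C(x)$ for $x>s_0$,
and $H(s_0)=1$. By (\ref{gro}), (\ref{main}) and (\ref{br}), along any
sequence of design points $x\ge s_0$ with $x\to x_*$,
$$\PP\big(\hat q_n(x)\le y\big)\sim
H(x_*)\,\PP(Z\ge t)\exp\Big\{\frac23t^3-nI\Big\},\qquad t=(n/2)^{1/3}J.$$

\section{Proofs of Theorems}\label{sec3}

\subsection{Reduction to a random walk}

Both models satisfy the following condition.
\begin{enumerate}
\item[(A)] There is a compact interval $\Theta$, with $0$ in its interior,
such that $K$ is finite and $\partial_\theta K$ is $C^2$ on
$[0,1]\times\Theta$, with $\partial_\theta^2K>0$ and
$\partial_s\partial_\theta K>0$. The mean $m(s)=\partial_\theta K(s,0)$
vanishes at a point $s_0\in(0,1)$.
\end{enumerate}
By the implicit function theorem, $\theta$ is $C^2$, $\theta'>0$, and
$m'(s_0)=\sigma^2(s_0)\theta'(s_0)$. The functions $\sigma^2,\rho,g$ are
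$C^1$. The reflected scores $-\eta_{n-i}$ also satisfy (A), and their
functions $\Lambda,\sigma^2,\rho,g$ are the original ones evaluated at $1-s$.

Throughout, $n$ is large, $\ell=n^{1/3}$, and $c,C$ are positive constants
that may change from line to line. In the proof of Theorem \ref{th1} they
depend only on $\Theta$, on $\min(s_0,1-s_0)$ and on bounds for the
derivatives in (A).

Put $S_{-1}=0$ and $S_j=\eta_0+\dots+\eta_j$, and define
$$E_k(b)=\Big\{\min_{j\ge k}S_j\le\min_{j\le k}S_j+b\Big\},\qquad
E_k^\circ=\Big\{\min_{j\ge k}S_j<\min_{j<k}S_j\Big\}.$$
In both models, $T_{ij}\le y$ if and only if $S_j\le S_{i-1}$. Hence
$\{\hat q_n(k/n)\le y\}=E_k(0)$. Its complement is the event
$E_{n-k}^\circ$ for the reflected scores. Since
$E_k(-1)\subset E_k^\circ\subset E_k(0)$, Theorem \ref{th1} follows from the
next proposition. We write
$$Z_*=2^{1/3}Z,\qquad z=\ell\int_{s_0}^{k/n}g(s)ds,\qquad
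\Psi(z)=e^{az+z^3/3}\,\PP(Z_*\ge z).$$

\begin{proposition}\label{prop}
Assume (A). Uniformly for bounded $b$ and $ns_0\le k\le n(s_0+c)$, with
$x=k/n$,
$$\PP(E_k(b))=\Psi(z)\,e^{-az-nI}\,\big[1+O((1+z)/\ell)\big].$$
\end{proposition}

By (\ref{gro}), for $z\ge0$,
\begin{equation}\label{Psi}
\Psi(z)\asymp\frac1{1+z},\qquad
\lim_{z\to\infty}z\Psi(z)=\frac2{\Ai'(-a)},\qquad
\Big|\frac d{dz}\ln\PP(Z_*\ge z)\Big|\le C(1+z^2).
\end{equation}

\subsection{Auxiliary lemmas}

The process $Y(t)=\sqrt2W(t)+t^2$ attains its minimum at a point with the law
of $Z_*$. Put $N_t=Y(t)-\min_{t'\ge t}Y(t')$. For $r\ge0$ define
$$u(t,r)=\PP(N_t\le r),\qquad v(t,r)=e^{at-tr+t^3/3}\,u(-t,r),\qquad
\psi(r)=\frac{\Ai(r-a)}{\Ai'(-a)}.$$
These functions vanish at $r=0$. With $\cA=\partial_r^2+a-r$, they satisfy
$$u_t+2tu_r+u_{rr}=0,\qquad v_t=\cA v,\qquad \cA\psi=0.$$
Also $\psi>0$ on $(0,\infty)$, $\psi'(0)=1$ and $\int_0^\infty\psi^2=1$. The
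variable $Y(z)-\min_{t\le z}Y(t)$ is independent of $N_z$ and has the law of
$N_{-z}$. Hence $\PP(Z_*\ge z)=\EE u(-z,N_z)$, that is,
\begin{equation}\label{rep}
\Psi(z)=\EE\big[e^{zN_z}v(z,N_z)\big].
\end{equation}

\begin{lemma}\label{l1}
Put $\omega(t)=2+\frac32\max(t,0)$.
\begin{enumerate}
\item[(i)] For $t\ge-2$, $r\ge0$ and $i+2j\le4$, we have
$|\partial_r^i\partial_t^j(1-u)|\le C(1+|t|)^{i+2j}e^{-\omega(t)r}$.
\item[(ii)] For $t,r\ge0$, $i\le3$ and $j\le2$, we have
$|\partial_r^iv|\le C$, $|\partial_t^jv|\le C(1+r)^j$ and
$|v(t,r)-\psi(r)/\Ai'(-a)|\le Ce^{-ct}$.
\end{enumerate}
\end{lemma}

\pf (i) Fix $t$ and let $\omega=\omega(t)$. The process
$\exp\{-\omega(Y(t')-Y(t))-\int_t^{t'}(\omega^2-2\omega h)dh\}$, $t'\ge t$, is
a martingale, and $\int_t^\infty(\omega^2-2\omega h)_+dh\le C$. Hence
$1-u(t,r)\le Ce^{-\omega r}$. Rescale space by $(1+|t|)^{-1}$ and time by
$(1+|t|)^{-2}$. On unit cylinders, the equation for $1-u$ then has bounded
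smooth coefficients and constant boundary values. The interior and boundary
Schauder estimates \cite[Chapter IV]{LSU68} give (i).

(ii) For $t\le2$ the bounds follow from (i). By the Cameron-Martin and
Feynman-Kac formulas, $v(t,\cdot)=e^{(t-t')\cA}v(t',\cdot)$ for $t'<t$, where
the semigroup has a Dirichlet condition at $0$ and a symmetric positive
kernel. The eigenfunctions of $\cA$ in $L^2(0,\infty)$ are
$\Ai(r-a_j)/\Ai'(-a_j)$, with eigenvalues $a-a_j$, where
$a=a_1<a_2<\cdots$ and $a_j\asymp j^{2/3}$. Each of their derivatives is
bounded by a power of $j$. Expanding $v(1,\cdot)\in L^2$ therefore gives the
bounds for $t\ge2$, with limit $\psi\int v(t,\cdot)\psi$. This integral does
not depend on $t\in\mathbf R$. At $t=-T$ it equals
$$e^{-aT-T^3/3}\int_0^\infty e^{Tr}u(T,r)\psi(r)\,dr.$$
Since $\int_{\mathbf R}e^{Tr}\Ai(r-a)dr=e^{aT+T^3/3}$, part (i) shows that it
tends to $1/\Ai'(-a)$ as $T\to\infty$. \hfill\qed
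\medskip

From now on $D$ is either $(-\infty,0)$ or $(-\infty,0]$. Fix $\gamma>0$ so
small that $\EE e^{4\gamma|\xi|}\le C$ for every step $\xi$ used below. For
$w\ge0$ write
$$Pf(w)=\EE[f(w+\xi);\,w+\xi\notin D],\qquad e_\gamma(w)=e^{-\gamma w}.$$

\begin{lemma}\label{l2}
(a) Let $f\in C^3[0,\infty)$ satisfy $f(0)=0$ and
$|f^{(i)}(w)|\le\delta^ie^{-\omega_0w}$ for $i=1,2,3$, where $\delta\le C$ and
$0\le\omega_0\le\gamma$. Then
$$Pf=f+f'\,\EE\xi+\tfrac12f''\,\EE\xi^2
+O\big(\delta^3e^{-\omega_0w}+\delta e^{-\gamma w}\big).$$
(b) Suppose that $\EE e^{-\gamma\xi}\ge1+2c$. There is $A\ge2$ such that every
$f\ge0$ on $\mathbf R$ with $f\ge A$ on $(-\infty,0]$ satisfies
$$P(f-e_\gamma)(w)\le\EE f(w+\xi)-(1+c)e^{-\gamma w}.$$
\end{lemma}

\pf (a) Extend $f$ to $(-\infty,0)$ by its cubic Taylor polynomial at $0$.
Then $|f'''(w+h)|\le\delta^3e^{-\omega_0w+\gamma|h|}$ for all real $h$, and
Taylor's formula expands $\EE f(w+\xi)$. The part $w+\xi\in D$ contributes at
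most $C\delta\,\EE[(1+|w+\xi|)^3;\,w+\xi\le0]\le C\delta e^{-\gamma w}$.

(b) On $D$ we have $e_\gamma-f\le e_\gamma^2/A$. So removing the part
$w+\xi\in D$ increases $\EE(f-e_\gamma)(w+\xi)$ by at most
$CA^{-1}e^{-\gamma w}$. \hfill\qed
\medskip

Since $\partial_\theta^2K\ge c$, the hypothesis of (b) holds for the laws
$\nu_s$. It also holds for $\mu_s$ with $s\le s_0+c_1$, for some
$c_1\in(0,1-s_0)$. We put
$$L_i=\ell\rho(i/n),\qquad
\Delta_i=\frac{g(i/n)}{\ell^2}=\frac{\sigma^2(i/n)}{2L_i^2}.$$
The next lemma treats the region where the drift points away from the barrier.

\begin{lemma}\label{l3}
For $ns_0-1\le k\le n(s_0+c)$ and $w\ge0$,
$$\big|\PP(w+S_j-S_k\notin D\text{ for }k<j\le n)-u(z,w/L_k)\big|
\le C\,\frac{1+z}\ell\,e^{-\omega(z)w/L_k}.$$
\end{lemma}

\pf Write $L=L_k$, $\Delta=\Delta_k$, $t_i=z+(i-k)\Delta$ and
$\omega_0=\omega(z)/L$. For small $c$ we have $\omega_0\le\gamma$. Note that
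$|i/n-s_0|\le C(1+t_i)/\ell$ and $t_i\le C\ell$. Expanding at $s_0$ and using
$m'(s_0)=2\rho(s_0)g(s_0)^2$, we get for $k\le i\le n$
\begin{equation}\label{mom}
\frac{\EE\eta_i}L=\Delta\Big[2t_i+O\Big(\frac{(1+t_i)^2}\ell\Big)\Big],\qquad
\frac{\EE\eta_i^2}{2L^2}=\Delta\Big[1+O\Big(\frac{1+t_i}\ell\Big)\Big].
\end{equation}
Let $u_i(w)=u(t_i,w/L)$, and let $P^{(i)}$ be the operator $P$ with step
$\eta_i$. Lemma \ref{l1}(i), Lemma \ref{l2}(a), (\ref{mom}) and the equation
for $u$ give
$$|P^{(i+1)}u_{i+1}-u_i|\le
C\ell^{-3}(1+t_i)^3e^{-\omega_0w}+C\ell^{-1}(1+t_i)e^{-\gamma w}.$$
Let $X_i=w+S_i-S_k$. Write $\EE'$ for the expectation restricted to paths that
have not entered $D$ at times $k+1,\dots,i$. By telescoping, the difference in
the lemma is at most a constant times
\begin{equation}\label{tel}
\EE'e^{-\omega_0X_n}+\ell^{-3}\sum_i(1+t_i)^3\EE'e^{-\omega_0X_i}
+\ell^{-1}\sum_i(1+t_i)\EE'e^{-\gamma X_i}.
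\end{equation}

By (\ref{mom}),
$K(k/n,-\omega_0)=\Delta[\omega(z)^2-2z\omega(z)+O((1+z)^3/\ell)]$. Since
$z/\ell$ is small and $\partial_s\partial_\theta K\ge c$, it follows that
$$K(i/n,-\omega_0)\le\Delta\big[C-c(1+z)^2-c(t_i-z)\big],\qquad i\ge k.$$
Summing over $i$, we obtain
\begin{equation}\label{dec}
\EE e^{-\omega_0X_i}\le Ce^{-\omega_0w}\exp\{-c(1+z)^2(t_i-z)\}.
\end{equation}
So the first two terms of (\ref{tel}) are at most
$C(1+z)\ell^{-1}e^{-\omega_0w}$. The same holds for the part of the third term
with $i\ge n(s_0+c_1)-1$, because there $t_i-z\ge c\ell$ and
$e^{-\gamma X_i}\le e^{-\omega_0X_i}$.

For the remaining $i$, put $G(w)=Ae^{-\omega_0w}-e^{-\gamma w}\ge0$. Lemma
\ref{l2}(b) gives $P^{(i+1)}G\le G-ce_\gamma+C\Delta e^{-\omega_0w}$. Multiply
by $1+t_{i+1}$, take expectations and sum. By (\ref{dec}),
$$c\sum_i(1+t_i)\EE'e^{-\gamma X_i}\le
(1+z)G(w)+C\Delta\sum_i(1+t_i)\EE e^{-\omega_0X_i}\le C(1+z)e^{-\omega_0w}.$$
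This proves the lemma. \hfill\qed
\medskip

We now treat the region where the drift points towards the barrier. Let
$k_0=\lfloor ns_0\rfloor$ and $k\ge ns_0$. Assume that $-\theta(k/n)$ exists
and stays in a compact subset of the interior of $\Theta$. Put
$$M_k=S_k-\min_{j\ge k}S_j,\qquad
B_i(w)=\PP(w-\eta_i-\dots-\eta_j\notin D\text{ for }0\le j\le i).$$
By independence, $\PP(E_k(b))=\EE[B_k(M_k+b);\,M_k+b\ge0]$ when
$D=(-\infty,0)$, and $\PP(E_k^\circ)=\EE B_k(M_k)$ when $D=(-\infty,0]$.

We tilt each step to mean zero. For $k_0\le i\le k$, redefine
$t_i=\sum_{k_0<j\le i}\Delta_j$, and put
$$\theta_i=\theta(i/n),\qquad \lambda_i=\theta_{i+1}-\theta_i,\qquad
\Sigma_i=\sum_{k_0<j\le i}\Lambda(j/n).$$
Then $t_k=z+O(\ell^{-2})$ and $\lambda_i=(\Delta_i/L_i)(1+O(1/n))$. Let $P_i$
be the operator $P$ with step law $\nu_{i/n}$, and define
$$\widetilde B_i(w)=e^{at_i+\Sigma_i-\theta_{i+1}w}B_i(w),\qquad
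Q_if(w)=e^{a\Delta_i-\lambda_iw}P_if(w).$$
Conditioning on $\eta_i$ gives $\widetilde B_i=Q_i\widetilde B_{i-1}$. Define
measures on $[0,\infty)$ by
$$\pi_k(dw)=e^{\theta_{k+1}w}\,\PP(M_k+b\in dw),\qquad \pi_{i-1}=\pi_iQ_i.$$
Then the probability of $E_k(b)$, or of $E_k^\circ$ with $b=0$, equals
\begin{equation}\label{id}
e^{-at_k-\Sigma_k}\,\pi_{k_0}(\widetilde B_{k_0}).
\end{equation}
Put $v_i(w)=v(t_i,w/L_i)$ and $\psi_i(w)=\psi(w/L_i)$. Apply Lemma \ref{l3} to
the reflected scores, at the index $n-k_0-1$. Together with Lemma \ref{l1}(i)
and $0\le\theta_{k_0+1}\le C/n$, this gives
\begin{equation}\label{term}
|\widetilde B_{k_0}(w)-v_{k_0}(w)|\le C\ell^{-1}(1+w/\ell).
\end{equation}

\begin{lemma}\label{l4}
Put $\cW(w)=\ell^{-2}(1+w/\ell)^2+e^{-\gamma w}$. For $k_0<i\le k$,
\begin{equation}\label{res}
|Q_iv_{i-1}-v_i|+|Q_i\psi_{i-1}-\psi_i|\le C\ell^{-1}\cW.
\end{equation}
Moreover, there are functions $G_i(w)\asymp(1+w/\ell)^2$ such that
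\begin{equation}\label{lyap}
Q_iG_{i-1}\le G_i-c\,\cW+C\ell^{-2}\psi_i.
\end{equation}
\end{lemma}

\pf Let $r=w/L_i$. For all $r\ge0$,
\begin{equation}\label{pot}
e^{a\Delta_i-\lambda_iw}=1+\Delta_i(a-r)+O(\ell^{-4}(1+r)^2).
\end{equation}
We have $L_{i-1}/L_i=1+O(1/n)$. So Lemma \ref{l1}(ii), Lemma \ref{l2}(a) with
$\omega_0=0$, and (\ref{pot}) give
$$Q_iv_{i-1}(w)=(v+\Delta_i\cA v)(t_{i-1},r)+O(\ell^{-1}\cW(w)).$$
Since $v_t=\cA v$, the first term is $v_i(w)+O(\ell^{-4}(1+r)^2)$. The same
argument applies to $\psi$, and (\ref{res}) follows.

Next, let $\phi(r)=2+r^2+\cos4r\ge1$ and $G_i(w)=A\phi(w/L_i)-e^{-\gamma w}$.
By Lemma \ref{l2}(b) and Taylor's formula,
$$P_iG_{i-1}(w)\le
A\big[\phi(r)+\Delta_i\phi''(r)+O(\ell^{-3}\phi(r))\big]-(1+c)e^{-\gamma w}.$$
Let $R$ be a large constant. For $r>R$, the bracket is at most
$(1+C\Delta_i)\phi(r)$, while $e^{a\Delta_i-\lambda_iw}\le1-R\Delta_i/2$. Thus
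$Q_iG_{i-1}\le(1-\Delta_i)A\phi(r)$. This gives (\ref{lyap}), because
$e^{-\gamma w}=o(\ell^{-2})$ in this range. For $r\le R$, (\ref{pot}) gives
$$Q_iG_{i-1}\le G_i+A\Delta_i(\cA\phi(r)+o(1))-\tfrac c2e^{-\gamma w}.$$
Now $\cA\phi(0)=3a-14<0$, and $\psi>0$ on $(0,R]$. Hence
$\cA\phi\le-c+C\psi$ on $[0,R]$, and (\ref{lyap}) follows. \hfill\qed
\medskip

Put $\alpha_i=\pi_i(\psi_i)$, $\beta_i=\pi_i(G_i)$ and $\zeta_i=\pi_i(\cW)$.
By Lemma \ref{l4},
\begin{equation}\label{rec}
|\alpha_{i-1}-\alpha_i|\le C\ell^{-1}\zeta_i,\qquad
\beta_{i-1}\le\beta_i-c\,\zeta_i+C\ell^{-2}\alpha_i.
\end{equation}

\begin{lemma}\label{l5}
If $\alpha_k\le C/(1+z)$ and $\beta_k\le C$, then
$$\max_i\alpha_i\le\frac C{1+z},\qquad \max_i\beta_i\le C,\qquad
\sum_{k_0<i\le k}\zeta_i\le C.$$
\end{lemma}

\pf For a large constant $C_1$, (\ref{rec}) gives
$$\alpha_{i-1}+C_1\beta_{i-1}/\ell\le(1+C/n)(\alpha_i+C_1\beta_i/\ell).$$
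There are at most $n$ steps and $1+z\le C\ell$, so the first bound follows.
For the other two, sum the second inequality in (\ref{rec}) and use
$(k-k_0)\ell^{-2}\le C(1+z)$. \hfill\qed

\subsection{Proof of Theorem \ref{th1}}

It suffices to prove Proposition \ref{prop}. Let $N=(M_k+b)_+/L_k$. Since $b$
is bounded, Lemmas \ref{l3} and \ref{l1}(i) give
\begin{equation}\label{NN}
|\PP(N>r)-\PP(N_z>r)|\le C\,\frac{1+z}\ell\,e^{-\omega(z)r},\qquad r\ge0.
\end{equation}
In particular $\PP(N>r)\le Ce^{-\omega(z)r}$, and hence
\begin{equation}\label{Nm}
\EE\big[N^je^{(1+5z/4)N}\big]\le C(1+z)^{-j},\qquad j=0,1,2.
\end{equation}
Since $g=\theta'\rho$, we have $\theta_{k+1}L_k=z+O((1+z^2)/\ell)$. This is at
most $1+5z/4$ if $c$ is small. As $\psi(r)\le Cr$, (\ref{Nm}) shows that Lemma
\ref{l5} applies. By (\ref{term}) and (\ref{res}),
$$|\pi_{k_0}(\widetilde B_{k_0})-\pi_k(v_k)|
\le\frac C\ell\Big(\beta_{k_0}+\sum_i\zeta_i\Big)\le\frac C\ell.$$

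Now $\pi_k(v_k)=\EE[e^{\theta_{k+1}L_kN}v(t_k,N)]$. We replace both $t_k$ and
$\theta_{k+1}L_k$ by $z$. By Lemma \ref{l1}(ii), the bound $v(t,r)\le Cr$ and
(\ref{Nm}), this costs $O(1/\ell)$. Next we replace $N$ by $N_z$. The function
$e^{zr}v(z,r)$ has derivative at most $C(1+zr)e^{zr}$ in absolute value. So,
by (\ref{NN}) and integration by parts, this costs at most
$$C\,\frac{1+z}\ell\int_0^\infty(1+zr)e^{-(2+z/2)r}dr\le\frac C\ell.$$
By (\ref{rep}) and (\ref{Psi}), we conclude that
$$\pi_{k_0}(\widetilde B_{k_0})=\Psi(z)+O(1/\ell)
=\Psi(z)\big[1+O((1+z)/\ell)\big].$$
Finally, $\Lambda$ increases to the right of $s_0$, so
$\Sigma_k=nI+O(\Lambda(k/n))=nI+O(z^2/\ell^2)$. The proposition now follows
from (\ref{id}). \hfill\qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

Under (A) we have $\Lambda(s)=g(s_0)^3(s-s_0)^2+O(|s-s_0|^3)$. Hence
$nI=z^3/3+O(z^4/\ell)$, and Proposition \ref{prop} gives, for small $z/\ell$,
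\begin{equation}\label{weak}
\ln\frac{\PP(E_k(b))}{\PP(Z_*\ge z)}=O\Big(\frac{1+z^4}\ell\Big).
\end{equation}

\noindent\emph{Proof of Corollary \ref{cor1}.} Take
$y=q(x)\pm d$, where $d=t(4\varsigma^2q'(x))^{1/3}/\ell$. In both models,
$$g(s_0)=\Big(\frac{q'(x)^2}{2\varsigma^2}\Big)^{1/3}(1+O(d)),\qquad
|x-s_0|=\frac d{q'(x)}(1+O(d)).$$
Thus $z=2^{1/3}t+O(t^2/\ell)$, and (\ref{cr}) follows from (\ref{weak}) and
(\ref{Psi}). Strict and weak inequalities may be interchanged, because the
bounds are uniform and $Z$ has a continuous symmetric law.

For the last assertion, take model (M) with standard normal errors, and let
$x\to x_*$ with $q''(x_*)\ne0$. For $y=q(x)-d$,
$$I=\frac12\int_{s_0}^x(q(s)-y)^2ds
=\frac{d^3}{6q'(x)}+\frac{q''(x)\,d^4}{24\,q'(x)^3}+o(d^4).$$
At $t=n^{1/12}$, therefore, $nI-\frac23t^3$ has a nonzero limit, while
$z-2^{1/3}t\to0$. By Proposition \ref{prop} and (\ref{Psi}),
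$\PP(-R_n\ge t)/\PP(Z\ge t)$ has a limit different from $1$. \hfill\qed
\medskip

\noindent\emph{Proof of Corollary \ref{cor2}.} Let $X_1,X_2,\dots$ be the
observations. Put $c_f=|4f(x)f'(x)|^{1/3}$ and
$$\Gamma_j=j\hat f_j(x)
=\inf_{s<x}\ \sup_{s'\ge x}\ \frac{\#\{i\le j:s<X_i\le s'\}}{s'-s}.$$
This is nondecreasing in $j$. Let $\cN_m$ be an independent Poisson variable
with integer mean $m$. We first show that, for $|t|\le cm^{1/3}$,
\begin{equation}\label{poi}
\ln\frac{\PP\big(\pm(\Gamma_{\cN_m}-mf(x))\ge tc_fm^{2/3}\big)}{\PP(Z\ge t)}
=O\Big(\frac{1+t^4}{m^{1/3}}\Big).
\end{equation}

Cut $(0,1]$ into $m$ equal bins numbered $0,\dots,m-1$, and let bin $k$
contain $x$. The counts $Y_i$ of $X_1,\dots,X_{\cN_m}$ in the bins are
independent Poisson variables with means $\bar f(i/(m-1))$, where
$\bar f(s)=\int_0^1f(((m-1)s+h)/m)dh$. So the scores $\eta_i=y-Y_i$ satisfy
(A), uniformly in $m$ and in $y$ near $f(x)$.

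Put $\Xi(s)=mys-\#\{i\le\cN_m:X_i\le s\}$. Then $\Gamma_{\cN_m}\ge my$ if and
only if $\inf_{s\ge x}\Xi\le\inf_{s<x}\Xi$. At the right end of bin $j$ we
have $\Xi=S_j$, and $\Xi$ rises by at most $y$ within a bin. Hence
$$E_k(-y)\subset\{\Gamma_{\cN_m}\ge my\}\subset E_k(y).$$
The complement of $E_k(b)$ lies between the events $E_{m-k-2}(-b-1)$ and
$E_{m-k-2}(-b)$ for the reflected scores. For $y=f(x)\pm tc_fm^{-1/3}$ we have
$z=2^{1/3}t+O((1+t^2)m^{-1/3})$, as before. So (\ref{weak}) gives (\ref{poi})
for $t\ge Cm^{-2/3}$. The remaining $t$ follow by taking complements and by
monotonicity.

It remains to remove the Poisson sample size. Put
$$p_j=\frac{\PP(\Gamma_j\ge nf(x)+tc_fn^{2/3})}{\PP(Z\ge t)},\qquad
\bar p(m)=\EE\,p_{\cN_m}.$$
Let $m=n+h\sqrt n$ with $|h|\le c_2\sqrt n$, where $c_2$ is small. The
threshold in $p_j$ corresponds in (\ref{poi}) to $t+O(|h|n^{-1/6})$. So, by
(\ref{Psi}),
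\begin{equation}\label{pb}
|\ln\bar p(m)|\le C\big(\epsilon^2+\epsilon|h|+|h|^3/\sqrt n\big).
\end{equation}
Take $h=C_1(\epsilon+\epsilon^{-1/2})$ with $C_1$ large, rounded so that
$h\sqrt n$ is an integer. If $t/n^{1/3}$ is small enough, then
$h\le c_2\sqrt n$, and the right side of (\ref{pb}) is
$O(\epsilon^2+\epsilon^{1/2})$. Since $p_j$ is nondecreasing,
$$(1-e^{-ch^2})\,p_n\le\bar p(n+h\sqrt n).$$
This is the required upper bound. For the lower bound, let $m=n-h\sqrt n$. Then
$$p_n\ge\bar p(m)-\EE[p_{\cN_m};\,\cN_m>n].$$
For $n<j\le(1+c_2)n$ we use $p_j\le2\bar p(j)$ and (\ref{pb}). For larger $j$
we use $p_j\le1/\PP(Z\ge t)$. Since
$\PP(\cN_m\ge n+h'\sqrt n)\le e^{-c(h+h')^2}$ for $0\le h'\le\sqrt n$, the
last expectation is at most
$$Ce^{C\epsilon^2-ch^2}+e^{-cn}\le Ce^{-c'h^2}\,\bar p(m).$$
This proves the result for $R_n$. For $-R_n$ the corresponding $p_j$ is
nonincreasing, and we exchange $h$ and $-h$. \hfill\qed

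\subsection{Proof of Theorem \ref{th2}}

Condition (A) holds with $-\theta(x_*)$ in the interior of $\Theta$. In
addition, we use the following condition.
\begin{enumerate}
\item[(B)] The map $s\mapsto\mu_s$ is continuous in total variation. Either no
$\mu_s$ is arithmetic, or all of them are arithmetic with the same span.
\end{enumerate}
It holds in model (Q), where every $\mu_s$ has support $\{p-1,p\}$, and in
model (M) when the errors have a density. The laws $\nu_s$ inherit it. In the
arithmetic case, all positions $w$ below are restricted to the lattice. We
evaluate (\ref{id}) with $b=0$ for either choice of $D$, which covers both
tails.

\medskip\noindent\emph{Step 1: the initial measure.} There is
$\theta^+>\theta(x_*)$ such that $K(s,-\theta^+)\le-c$ for $s$ near $x_*$. By
(A) this extends to all larger $s$. Hence $\PP(M_k>w)\le e^{-\theta^+w}$, and
the minimum defining $M_k$ is attained within $j$ steps except with
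probability $Ce^{-cj}$. By (B), $M_k$ converges in total variation to
$$M=\max_{j\ge0}\{-(\eta_1'+\dots+\eta_j')\},$$
where the $\eta_j'$ are i.i.d.\ with law $\mu_{x_*}$. Also $\beta_k\le C$,
$\alpha_k\le C/\ell$ and $z\asymp\ell$. So Lemma \ref{l5} gives
$\alpha_i\le C/\ell$ and $\sum_i\zeta_i\le C$.

\medskip\noindent\emph{Step 2: reduction to $\alpha_{k_0}$.} Since
$\zeta_i\ge c\ell^{-2}\beta_i$, (\ref{rec}) gives
$\beta_{i-1}\le(1-c\ell^{-2})\beta_i+C\ell^{-3}$. Put
$k_1=k_0+\lfloor\ell^{5/2}\rfloor$. Then $\beta_i\le C/\ell$ for $i\le k_1$,
and summing (\ref{rec}) gives $\sum_{k_0<i\le k_1}\zeta_i\le C\ell^{-1/2}$. By
(\ref{term}) and (\ref{res}),
$$\pi_{k_0}(\widetilde B_{k_0})=\pi_{k_1}(v_{k_1})+O(\ell^{-3/2}),\qquad
\alpha_{k_0}=\alpha_{k_1}+O(\ell^{-3/2}).$$
As $t_{k_1}\asymp\ell^{1/2}$, Lemma \ref{l1}(ii) yields
\begin{equation}\label{red}
\pi_{k_0}(\widetilde B_{k_0})=\alpha_{k_0}/\Ai'(-a)+o(1/\ell).
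\end{equation}
To compute $\alpha_{k_0}$ we must correct $\psi_i$, so that the error in
(\ref{res}) becomes $o(\ell^{-1})\cW$. Step 3 prepares the correction at the
boundary, and Step 4 gives the correction in the interior.

\medskip\noindent\emph{Step 3: undershoots.} Consider any walk with
independent steps whose laws are among the $\nu_s$, where $s$ ranges over a
fixed interval from $s_0$ to slightly beyond $x_*$. Lemma \ref{l2}(b) with
$f\equiv A$ shows that the expected sum of $e^{-\gamma X_j}$ before entering
$D$ is at most $C$, whatever the starting point. Hence the undershoot below
$0$, or below any other level, has a uniformly bounded exponential moment.

For starting points $w\le R$, the time needed to enter $D$ is uniformly tight.
Indeed, the exit time from $[0,R']$ has uniformly geometric tails, and by
optional stopping the exit is upwards with probability at most $(R+C)/R'$.
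Coupling now gives the following fact.
\begin{enumerate}
\item[$(*)$] Given $R$ and $\epsilon>0$, there are $j_0$ and $\epsilon'>0$
with this property. If two such walks start from the same $w\le R$, and their
first $j_0$ step laws are $\epsilon'$-close in total variation, then their
mean undershoots differ by at most $\epsilon$.
\end{enumerate}

Fix $s$, and choose $R_0>0$ such that $|U_s(w)-U_s(\infty)|\le\epsilon$ for
$w\ge R_0$. Put $R=R_0+C\ln(1/\epsilon)$. With probability at least
$1-\epsilon$, a walk started at or above $R$ first meets $(-\infty,R]$ at a
point of $[R_0,R]$. By $(*)$ and the Cauchy-Schwarz inequality,
$|U_{s'}(w)-U_s(\infty)|\le C\sqrt\epsilon$ for all $w\ge R$ and all $s'$ near
$s$. Therefore $U_s(\infty)$ is continuous in $s$ and, by compactness, $R_0$
can be chosen independently of $s$.

Fix $\delta\in(0,1)$. Let $\widetilde U$ be a $C^1$ function within $\delta$
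of $U_s(\infty)$, and put $\widetilde U_j=\widetilde U(\max(j,k_0)/n)$.
Consider the walk whose index runs downwards from $i$, and whose step from $j$
to $j-1$ has law $\nu_{\max(j/n,s_0)}$. Let $\tau<i$ be the first index at
which it lies in $D$, and put
$$e_i(w)=\EE[-X_\tau-\widetilde U_\tau\mid X_i=w].$$
Then $|e_i|\le C$, and the Markov property gives
\begin{equation}\label{harm}
P_ie_{i-1}(w)=e_i(w)+\EE[w+\xi+\widetilde U_{i-1};\,w+\xi\in D],
\qquad \xi\sim\nu_{i/n}.
\end{equation}
We repeat the preceding argument for this walk. After it meets $(-\infty,R]$
at an index $j$, we compare it by $(*)$ with the walk that has the constant
step law $\nu_{\max(j/n,s_0)}$. This shows that, for some $R=R(\delta)$, all
large $n$ and all $i$,
\begin{equation}\label{small}
|e_i(w)|\le2\delta\qquad\text{for }w\ge R.
\end{equation}
Also by $(*)$, $e_k(w)\to U_{x_*}(w)-\widetilde U(x_*)$ for every $w$.

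\medskip\noindent\emph{Step 4: the corrected eigenfunction.} From
$\psi''=(r-a)\psi$ we get $\psi'''=\psi+(r-a)\psi'$ and
$$\cA\psi'=\psi,\qquad \cA(r\psi)=2\psi',\qquad \cA(r^2\psi)=2\psi+4r\psi'.$$
Put $\mathcal E(s)=U_s(\infty)+\kappa/(6\sigma^2)$ and
$$\chi(s,r)=U_s(\infty)\,\psi'+\frac{a\kappa}{6\sigma^2}\,r\psi
-\frac14\Big(\frac\kappa{3\sigma^2}+\frac{\rho'}{\rho\theta'}\Big)r^2\psi.$$
Then
\begin{equation}\label{cell}
\cA\chi+\frac\kappa{3\sigma^2}\,\psi'''
+\frac{\rho'}{\rho\theta'}\Big(\frac\psi2+r\psi'\Big)=\mathcal E\psi.
\end{equation}
The three coefficients of $\chi$ are continuous in $s$. Let $\widetilde\chi$
be obtained by replacing them with $C^1$ functions within $\delta$ of them,
the first being $\widetilde U$. With $r=w/L_i$, $\rho_i=\rho(i/n)$ and
$d_i=\rho_i^{-1/2}/L_i$, define
$$H_i(w)=\rho_i^{-1/2}\psi(r)+d_i\,\widetilde\chi(i/n,r),\qquad
h_i=H_i+d_ie_i.$$
We claim that, for large $n$ and with $C$ independent of $\delta$,
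\begin{equation}\label{fine}
\big|Q_ih_{i-1}-e^{\lambda_i\mathcal E(i/n)}h_i\big|\le C\delta\,\ell^{-1}\cW.
\end{equation}

The function $H_i$ is defined on all of $\mathbf R$. The derivatives of $\psi$
and $\widetilde\chi$ decay rapidly as $r\to\infty$ and grow at most
polynomially as $r\to-\infty$. In particular, for $w\le0$,
$$H_{i-1}(w)=d_{i-1}(w+\widetilde U_{i-1})+O_\delta(\ell^{-2}(1+|w|)^C).$$
By (\ref{harm}), the boundary terms of $H_{i-1}$ and $d_{i-1}e_{i-1}$
therefore cancel:
\begin{equation}\label{canc}
P_ih_{i-1}(w)=\EE H_{i-1}(w+\xi)+d_{i-1}e_i(w)
+O_\delta(\ell^{-2}e^{-\gamma w}).
\end{equation}
Taylor's formula gives, uniformly in $i$ and $w\ge0$,
$$\rho_i^{1/2}\,\EE H_{i-1}(w+\xi)=\psi+\frac{\widetilde\chi}{L_i}
+\Delta_i\Big(\psi''+\frac{\widetilde\chi_{rr}}{L_i}\Big)
+\frac{\kappa\psi'''}{6L_i^3}
+\frac{\rho'}{n\rho}\Big(\frac\psi2+r\psi'\Big)+o(\ell^{-3}).$$
Here $\Delta_i/L_i=\theta'/n$ and $L_i^{-3}=2\theta'/(n\sigma^2)$. We multiply
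by (\ref{pot}), and use $\cA\psi=0$ and (\ref{cell}). This gives
$$e^{a\Delta_i-\lambda_iw}\,\EE H_{i-1}(w+\xi)
=e^{\lambda_i\mathcal E(i/n)}H_i(w)+O(\delta\ell^{-3}(1+r)^2).$$
For the second term of (\ref{canc}), (\ref{small}) gives
$$\big|e^{a\Delta_i-\lambda_iw}d_{i-1}-e^{\lambda_i\mathcal E(i/n)}d_i\big|
\,|e_i(w)|\le C\ell^{-3}(1+r)|e_i(w)|
\le C\delta\ell^{-3}(1+r)+C_\delta\ell^{-3}e^{-\gamma w}.$$
This proves (\ref{fine}).

\medskip\noindent\emph{Step 5: the constant.} Integrate (\ref{fine}) against
$\pi_i$, iterate, and use $\sum_i\zeta_i\le C$. We obtain
$$\pi_{k_0}(h_{k_0})=\exp\Big\{\int_{s_0}^{x_*}\mathcal E\theta'\,ds+o(1)\Big\}
\pi_k(h_k)+O(\delta/\ell).$$
Since $\beta_{k_0}\le C/\ell$, the left side equals
$\rho_{k_0}^{-1/2}\alpha_{k_0}+O_\delta(\ell^{-2})$. Put
$V(w)=w+U_{x_*}(w)$. By Step 3, $\ell h_k(w)\to\rho(x_*)^{-3/2}V(w)$, and
$|\ell h_k(w)|\le C_\delta(1+w)$. So Step 1 gives
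$$\ell\,\pi_k(h_k)\to\rho(x_*)^{-3/2}\,\mathcal Q,\qquad
\mathcal Q=\EE\big[e^{\theta(x_*)M}V(M)\big].$$
Letting $\delta\to0$ and using (\ref{red}), we find
\begin{equation}\label{lim}
\ell\,\pi_{k_0}(\widetilde B_{k_0})\to\frac{\mathcal Q}{\Ai'(-a)}\,
\frac{\rho(s_0)^{1/2}}{\rho(x_*)^{3/2}}
\exp\Big\{\int_{s_0}^{x_*}\mathcal E\theta'\,ds\Big\}.
\end{equation}

It remains to compute $\mathcal Q$. Let $\eta\sim\mu_{x_*}$ be independent of
$M$. Then $M$ has the law of $(M-\eta)_+$, and $\PP(M-\eta\in D)=\Pi(x_*)$.
Moreover $PV=V$ for the step law $\nu_{x_*}$. Splitting according to whether
$M-\eta\in D$ gives
$$\mathcal Q=e^{-\Lambda(x_*)}\mathcal Q+U_{x_*}(0)\,\Pi(x_*).$$
Finally, $\Lambda(s_0)=0$, so the trapezoidal rule gives
$\Sigma_k=nI+\Lambda(x_*)/2+o(1)$. Also $t_k=n^{1/3}J+o(1)$. Inserting these
facts and (\ref{lim}) in (\ref{id}) proves (\ref{br}). \hfill\qed

\end{document}
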